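# Risk-Seeking Bayesian Optimization with an Unknown Noise Law: Minimax Extreme Regret under Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-seeking Bayesian optimization aims at the largest single reward among $T$ noisy queries. The guarantees of Iwazaki et al. (2024) for heteroscedastic rewards assume Gaussian noise. We determine what remains possible when the standardized noise has an unknown law, common to all inputs, whose negative log-density has curvature between given constants $\mu\in(0,1)$ and $L>1$. Let $\kappa=L/\mu$. Up to logarithmic factors, the minimax extreme regret is $T^{-\min\{\beta,a(\kappa)\}}$. Here $\beta=1/2$ for the squared exponential kernel, and $\beta=\nu/(2\nu+d)$ for Matérn kernels with $\nu>1/2$ in dimension $d$. The second exponent is $a(\kappa)=8(\kappa-1)/(2\kappa-1)^2$ for $\kappa>3/2$, and $1$ otherwise. For the squared exponential kernel, the Gaussian exponent therefore survives exactly when $\kappa\le 5/2+\sqrt2$. Yet for every $\kappa>1$, any single recommended input loses order $(\ln T)^{-2}$ or more in the worst case. The reward of the best input can be matched at a polynomial rate, although the input cannot be learned at such a rate.

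## 1 INTRODUCTION

In materials discovery or the tuning of a randomized training procedure, one excellent outcome may be all that is needed. Noise is then useful to the learner. Iwazaki et al. (2024) formalized this as risk-seeking Bayesian optimization (BO). In their heteroscedastic model, a query at $x$ returns $f(x)+\rho(x)Z$ with $Z$ standard Gaussian. The best input to repeat $T$ times maximizes $f+\theta\rho$, where $\theta$ is the expected maximum of $T$ copies of $Z$. Their kernel explore-then-commit (kernel-ETC) algorithm estimates this input and then repeats it. With the best tuning, their extreme regret bound is $\tilde O(T^{-1/3})$ for the squared exponential (SE) kernel.

In ordinary BO, Gaussian noise can usually be replaced by sub-Gaussian noise at no cost. Here the assumption does more work, because it tells the learner $\theta$. Without it, $\theta$ depends on a part of the tail that is visited about once in the whole experiment. We ask how far the assumption can be relaxed, and at what price.

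**Our Contributions** We consider unknown noise laws whose negative log-density has curvature in $[\mu,L]$, where $0<\mu<1<L$. Put

$$
\kappa=\frac L\mu,\qquad 
a(\kappa)=\begin{cases}1,&\kappa\le 3/2,\\[2pt] \dfrac{8(\kappa-1)}{(2\kappa-1)^2},&\kappa>3/2.\end{cases}
$$

Under the kernel assumptions of Sec. 2, we prove the following worst-case statements.

- Any input recommended after $T$ queries loses $\Omega((\ln T)^{-2})$ against the best input, even if $f$ and $\rho$ are known (Theorem 2.1).
- For $\kappa>3/2$, every algorithm has extreme regret $\tilde\Omega(T^{-a(\kappa)})$, again even if $f$ and $\rho$ are known (Theorem 3.1).
- An algorithm that knows $\mu$, but not $f$, $\rho$, $L$ or the noise law, has extreme regret $\tilde O(\sqrt{(1+\gamma(T))/T}+T^{-a(\kappa)})$, where $\gamma$ is the maximum information gain (Theorem 4.1).

These bounds determine the minimax exponent for the SE kernel and for Matérn kernels with $\nu>1/2$ (Corollary 4.2). For the SE kernel and $\kappa\le5/2+\sqrt2$, the rate improves from $T^{-1/3}$ to the optimal $T^{-1/2}$ while the Gaussian assumption is removed.

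**Related Works** The closest work is Iwazaki et al. (2024), whose model builds on Makarova et al. (2021). Its finite-armed ancestor is the extreme bandit (Cicirello and Smith, 2005). Carpentier and Valko (2014) and Achab et al. (2017) treat second-order Pareto rewards, and the latter prove a lower bound for two particular algorithms. Baudry et al. (2022) avoid parametric models but assume that one arm dominates in the tail. Nishihara et al. (2016) prove an impossibility result for unrestricted reward laws under a time-ratio criterion. They also point out that adaptive policies can beat the best single arm. Our exponent arises from the exact size of that advantage. To our knowledge, minimax rates for an unknown common noise shape have not been obtained before. Work on BO with non-Gaussian rewards, such as Chowdhury and Gopalan (2019), concerns the mean reward.

We borrow several tools. Extrapolating a tail from upper order statistics is classical (Weissman, 1978). The decomposition of a convex loss into threshold losses comes from forecast evaluation (Schervish, 1989; Ehm et al., 2016). Lemma B.2 is a performance-difference identity in the sense of Kakade and Langford (2002). Our optimization subroutine is the phased elimination of Li and Scarlett (2022), and the kernel part of the lower bound reduces to Cai and Scarlett (2021).

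## 2 UNKNOWN-NOISE MODEL SETTING

**Problem Setup** Let $\mathcal X=[0,1]^d$, and let the budget $T$ be known. At step $t$, a possibly randomized learner selects $x_t\in\mathcal X$ and receives

$$y_t=f(x_t)+\rho(x_t)Z_t .$$

The $Z_t$ are independent with a common unknown law $P$.

**Regularity Assumptions** Fix $0<\mu<1<L<\infty$. The class $\mathcal P(\mu,L)$ consists of the laws with mean $0$, variance $1$ and density $e^{-V}$, where $V'$ is Lipschitz and $\mu\le V''\le L$ almost everywhere. It contains the standard Gaussian.

The kernel $k$ is known. It satisfies $k(x,x)\le1$, and $\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H(k)}\le C\|x-x'\|^\alpha$ for some $\alpha>0$. Its reproducing kernel Hilbert space $\mathcal H(k)$ contains a nonconstant function. SE and Matérn kernels meet these conditions. We write

$$\gamma(T)=\tfrac12\max_{x_1,\dots,x_T}\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big).$$

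For fixed $B>0$ and $\underline\rho\in(0,1)$, let

$$\mathcal C=\{(f,\rho):\ \|f\|_{\mathcal H(k)}\le B,\ \|\rho-1\|_{\mathcal H(k)}\le B,\ \rho\ge\underline\rho\}.$$

This fits the model of Iwazaki et al. (2024) with $k_f=k$ and $k_\rho=(1+k)/2$.

Constants $c,C>0$ depend only on $\mu,L,B,\underline\rho,k,d$ and may change between occurrences. "Large $T$" refers to the same parameters. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\ln T$.

**Learner's Goal and Regret** Put

$$R_t=\max_{i\le t}Z_i,\qquad \theta=\mathbb E R_T,\qquad H(u)=\max_{x\in\mathcal X}\{f(x)+u\rho(x)\}.$$

Repeating $x$ for $T$ steps gives expected maximum $f(x)+\theta\rho(x)$. The extreme regret of Iwazaki et al. (2024) is therefore

$$\Delta(T)=H(\theta)-\mathbb E\Big[\max_{t\le T}y_t\Big].$$

It can be negative, since an adaptive learner may beat every fixed input.

**Failure of Estimating the Best Input** The analysis of kernel-ETC bounds $\Delta(T)$ by an exploration cost plus the suboptimality of the committed input. When $P$ is unknown, the second term has no polynomial rate, however close $\kappa$ is to $1$.

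**Theorem 2.1.** *For large $T$ there are $(f,\rho)\in\mathcal C$ and $P_0,P_1\in\mathcal P(\mu,L)$ such that every input $\hat x$ chosen after at most $T$ queries, even with knowledge of $(f,\rho)$, satisfies*

$$\max_{i\in\{0,1\}}\mathbb E_i\big[H(\theta_i)-f(\hat x)-\theta_i\rho(\hat x)\big]\ge\frac{c}{(\ln T)^2}.$$

*Here $\theta_i$ is the value of $\theta$ under $P_i$.*

The proof is in Appendix B.1.

## 3 LOWER BOUND FOR ALL ALGORITHMS

Theorem 2.1 does not bound $\Delta(T)$ from below, because gains from adaptivity can offset estimation errors. The next result takes these gains into account.

**Theorem 3.1.** *Let $\kappa>3/2$. For large $T$ there are $(f,\rho)\in\mathcal C$ and $P_0,P_1\in\mathcal P(\mu,L)$ such that every algorithm, even with knowledge of $(f,\rho)$, has*

$$\Delta(T)\ge T^{-a(\kappa)}(\ln T)^{-C}$$

*under at least one of $P_0$ and $P_1$.*

The full proof is in Appendix B.2. Since $a(\kappa)\to0$ as $\kappa\to\infty$, no polynomial rate holds uniformly once the upper curvature bound is dropped.

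**Proof Sketch** We make all the lines $z\mapsto f(x)+\rho(x)z$ cross at one abscissa $\zeta$. The law $P_0$ has tail curvature $\mu$, and its record almost certainly passes $\zeta$, so large $\rho$ is best. The law $P_1$ nearly agrees with $P_0$ down to tail probability $T^{-p}$ and has curvature $L$ afterwards, so small $\rho$ is best. The laws cannot be distinguished for about $T^p$ steps, which costs about $T^{p-1}$.

Under $P_1$ the learner can try to recover this cost later. The chance of passing $\zeta$ is about $\lambda=T^{-(\kappa-1)(1-\sqrt p)^2}$. A large $\rho$ becomes profitable only after one observation has come close to $\zeta$, and the profit is collected only if a second one passes $\zeta$. The recoverable amount is thus about $\lambda^2$. Solving $T^{p-1}=\lambda^2$ gives $1-p=a(\kappa)$.

## 4 A MATCHING ALGORITHM

Write $\ell=\ln T$ and $w=\ell^{-1/2}$. Let $M_n$ be the maximum of $n$ independent unit exponential variables, and put $\psi_n(y)=\mathbb E[M_n\mid M_n>y]$. As in Makarova et al. (2021) and Iwazaki et al. (2024), we repeat queries to learn $\rho$: we take $x_{t+1}=x_t$ for odd $t<T$.

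**Calibration** Take a regular grid with $\lceil T^{1/(4d)}\rceil^d$ points, and query each point $2\lceil T^{1/4}\rceil$ times in succession. This uses $n_0$ steps, where $\sqrt T\le n_0\le C\sqrt T$. Let $\hat f(x)$ and $\hat\rho(x)$ be the sample mean and sample standard deviation at the grid point nearest to $x$.

To estimate $m=\mathbb E|Z_1-Z_2|$, average $|y_t-y_{t+1}|$ over the pairs at the first grid point and divide by $\hat\rho$ there. Call the result $\hat m$. These estimates are never updated.

**Estimation of the Tail** At an odd step $t>n_0$, form the residuals $\hat Z_i=(y_i-\hat f(x_i))/\hat\rho(x_i)$ for $i<t$. Let $\hat R_{t-1}$ be the largest residual, and let $\hat q_t(s)$ be the $\lceil(t-1)e^{-s}\rceil$-th largest. Set

$$s_t=\ln t-8\ln\ell,\qquad b_t=\hat q_t(s_t),\qquad h_t=\frac1{b_t-\hat q_t(s_t-1)}.$$

Thus $b_t$ estimates a high quantile and $h_t$ estimates the hazard rate there.

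**Proposed Algorithm** At each odd step the algorithm chooses a weight $u_t$ and tries to maximize $f+u_t\rho$. Let $t_1=T\exp(-\ell^{1/4})$.

For $t\le t_1$, it extrapolates with the heaviest admissible tail:

$$u_t=b_t+e_t+w\ln\ell,\qquad\text{where } e_t>0 \text{ solves } h_te_t+\tfrac\mu2e_t^2=\ell-s_t. \tag{1}$$

For $t>t_1$, it uses the linear fit $\tilde q_t(s)=b_t+(s-s_t)/h_t$ and sets

$$
\hat\theta_t=\tilde q_t(\mathbb EM_T),\qquad 
\hat z_t=\tilde q_t\big(\psi_{T-t+1}(\tilde q_t^{-1}(\hat R_{t-1}))\big),\qquad 
u_t=\max\Big\{\hat R_{t-1},\frac{\hat\theta_t+\hat z_t}2\Big\}. \tag{2}
$$

The quantity $\hat z_t$ estimates the final noise record, given that the present record will be broken. If a formula is undefined, the algorithm acts arbitrarily.

**Algorithm 1** Kernel record tracking.

**Input:** $T$, $k$, $\mu$.

1. Run the calibration.
2. For every multiple $u$ of $\delta=\ell^{-2}$ in $[0,\ell]$, start a separate copy $\mathcal A_u$ of the bandit procedure in Lemma C.1.
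3. At each odd $t>n_0$, compute $u_t$ by (1) or (2), and round it to the nearest such $u$.
4. Query twice the input requested by $\mathcal A_u$, and return to $\mathcal A_u$ the feedback $y_t+u|y_t-y_{t+1}|/\hat m$. If $t=T$, query once and stop.

**Theoretical Analysis** The following results are proved in Appendix C.

**Theorem 4.1.** *For large $T$, all $(f,\rho)\in\mathcal C$ and all $P\in\mathcal P(\mu,L)$, Algorithm 1 satisfies*

$$\Delta(T)\le(\ln T)^C\left(\sqrt{\frac{1+\gamma(T)}T}+T^{-a(\kappa)}\right).$$

**Corollary 4.2.** *Let $\beta=1/2$ if $k$ is the SE kernel, and $\beta=\nu/(2\nu+d)$ if $k$ is a Matérn kernel with $\nu>1/2$. Then*

$$\inf_{\text{algorithms}}\ \sup_{(f,\rho)\in\mathcal C,\ P\in\mathcal P(\mu,L)}\Delta(T)=\tilde\Theta\big(T^{-\min\{\beta,a(\kappa)\}}\big).$$

*If $P$ is known to be Gaussian, the minimax regret is $\tilde\Theta(T^{-\beta})$. The two exponents agree if and only if*

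$$\kappa\le\frac12+\frac1{1-\sqrt{1-\beta}}.$$

**Proof Sketch** We credit the learner only with the reward at the step where $Z_t$ is largest. Convexity of $H$ then splits the regret into elementary problems, one for each threshold $\zeta$. In each, the learner predicts whether the final record lies above $\zeta$.

The optimistic rule (1) errs only for $\zeta>\theta$. At such a threshold, following the record in (2) earns at least $cw\min\{1,T\,\mathbb P(Z>\zeta)\}^2$, up to a negligible term. This pays for all optimistic errors after the first $\tilde O(\sqrt T+T^{1-a(\kappa)})$ steps. Near $\theta$, rule (2) earns order $w$ and its estimation error costs only order $w^2$.

**Discussions** The results are asymptotic, and we have not optimized the logarithmic factors. Algorithm 1 serves to show that the lower bound is sharp; we make no claim about its behavior at practical budgets. The hard instances depend on $T$, as is usual for minimax bounds. The upper bound needs a noise shape that is the same at all inputs, and it needs $\mu$ as an input.

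## 5 CONCLUSIONS

For a common noise law with curvature in $[\mu,L]$, we found the minimax exponent of heteroscedastic risk-seeking BO with SE and Matérn ($\nu>1/2$) kernels. Ignorance of the law leaves the exponent unchanged up to an explicit value of $L/\mu$, and lowers it to $a(\kappa)$ beyond that value. The optimal algorithm uses its advantage over the best fixed input to pay for its errors about the tail.

# Supplementary Material

## A PRELIMINARY LEMMAS

Throughout, $T$ is large, $\ell=\ln T$ and $w=\ell^{-1/2}$. For $P\in\mathcal P(\mu,L)$ with distribution function $F$, put

$$S=1-F,\qquad\Lambda=-\ln S,\qquad h=\Lambda',\qquad q=\Lambda^{-1},\qquad g(s)=h(q(s))^2.$$

The variables $\Lambda(Z_t)$ are unit exponential, so $R_n$ has the law of $q(M_n)$.

We use the standard concentration property of strongly log-concave laws (Ledoux, 2001, Ch. 5): a centered $1$-Lipschitz function of independent draws from $P$ is sub-Gaussian with parameter $\mu^{-1/2}$. In particular, $\mathbb ER_T^2\le C\ell$.

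Both main proofs rest on one identity. Let $r=(2\kappa-3)/(2\kappa-1)$. Then $(2\kappa-1)(1-r)=2$ and $a:=a(\kappa)=1-(r_+)^2$. Factoring gives

$$\phi(s):=2(\kappa-1)(\sqrt\ell-\sqrt s)^2-(\ell-s)=(2\kappa-1)(\sqrt\ell-\sqrt s)(r\sqrt\ell-\sqrt s). \tag{3}$$

**Lemma A.1.** *The following hold uniformly over $\mathcal P(\mu,L)$.*

*(i) We have $0<h'\le L$ and $\int_z^\infty S\le S(z)/h(z)$. The function $q$ is concave.*

*(ii) For $s$ above a constant,*

$$g'(s)\ge2\mu-C/s,\qquad 2\mu s-C\ln s\le g(s)\le2Ls,$$

$$q(s)\asymp s^{1/2},\qquad q'(s)\asymp s^{-1/2},\qquad|q''(s)|\le Cs^{-3/2}.$$

*(iii) We have $\theta=q(\mathbb EM_T)+O(\ell^{-3/2})$, where $\ell\le\mathbb EM_T\le\ell+1$.*

*Proof.* Direct calculation gives $h'=h(h-V')$ and $h(z)=\mathbb E[V'(Z)\mid Z>z]$. Write

$$X(z)=\mathbb E[Z-z\mid Z>z]=\int_0^\infty e^{-(\Lambda(z+v)-\Lambda(z))}dv.$$

The curvature bounds give $\mu hX\le h'\le LhX$. So $h$ increases, whence $X\le1/h$ and $h'\le L$. This proves (i).

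Substituting $h'\le L$ into the integral gives

$$X\ge\int_0^\infty e^{-hv}(1-Lv^2/2)\,dv=1/h-L/h^3.$$

Since $g'=2h'\circ q$, we obtain $2\mu(1-L/g)\le g'\le2L$. Also $g(0+)=0$, so $g(s)\le2Ls$ and $q'=g^{-1/2}\ge(2Ls)^{-1/2}$. The median $q(\ln2)$ lies in $[-1,1]$, so $q(s)\ge c\sqrt s$ for large $s$.

From $\mathbb EV'(Z)=0$ we get $|V'(0)|\le L$. Hence $h(z)\ge V'(z)\ge\mu z-L$ for $z\ge0$. This yields both $g(s)\ge cs$ and $q(s)\le C\sqrt s$. Therefore $g'\ge2\mu-C/s$. Integration and the formula $q''=-(h'/h^3)\circ q$ complete (ii).

For (iii), note that $\mathbb EM_T=\sum_{i\le T}1/i$ and $\operatorname{Var}M_T\le2$. Expand $q$ to second order at $\mathbb EM_T$ on the event $M_T\ge\ell/2$. Its complement has probability at most $e^{-\sqrt T}$ and is negligible by the Cauchy–Schwarz inequality. □

**Lemma A.2.** *For $n\ge1$ and $y,v\ge0$,*

$$\mathbb P(M_n>\max\{y,\ln n\}+v\mid M_n>y)\le2e^{-v},\qquad \mathbb P(M_n>y+1\mid M_n>y)\ge1/e.$$

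*In particular, $\psi_n(y)\le\max\{y,\ln n\}+2$. Moreover, $\psi_n$ is $1$-Lipschitz on $\mathbb R$.*

*Proof.* The probability $\mathbb P(M_n>y)=1-(1-e^{-y})^n$ lies between $\frac12\min\{1,ne^{-y}\}$ and $ne^{-y}$. This gives the first bound. The second follows from concavity of $p\mapsto1-(1-p)^n$. Finally, $\psi_n$ is nondecreasing, and $\psi_n(y)-y$ is nonincreasing because $M_n$ has a log-concave density. □

**Lemma A.3.** *Fix a constant $C_0$. For $s\in[\ell,C_0\ell]$ and $\epsilon\ge0$,*

$$\int_{q(s)}^{q(s+1)}F(z)^T\,[S(z)-S(z+\epsilon)]\,dz\ge c\,e^{-s}\min\{\epsilon,w\}.$$

*Proof.* The interval has length at least $cw$. On it, $F^T\ge1/4$ and $h\ge c/w$. Also $S(z)-S(z+\epsilon)\ge e^{-s-1}(1-e^{-h(z)\epsilon})$. □

## B PROOFS OF SECTIONS 2 AND 3

Subscripts $0$ and $1$ indicate the noise law.

**Lemma B.1 (Two laws).** *There are $P_0\in\mathcal P(\mu,L)$ and a constant $z_0$ with*

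$$q_0(s)=\sqrt{2s/\mu}-z_0+O(s^{-1/2}\ln s). \tag{4}$$

*For every large $s$, with $b=q_0(s)$, there is $P_1\in\mathcal P(\mu,L)$ such that, for all $n$ and $z$,*

$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le C\sqrt{ne^{-s}}, \tag{5}$$

$$\Lambda_1(z)\ge\Lambda_0(z)+\tfrac{L-\mu}2(z-b)_+^2-Cse^{-s}\max\{z,b\}. \tag{6}$$

*Proof.* Let $W(z)=\int_0^{|z|}\min\{v,A\}\,dv$, and consider the even density

$$p_0\propto\exp(-\mu z^2/2-c_0W(z)).$$

At $c_0=0$ its variance is $1/\mu>1$. At $c_0=L-\mu$ its variance tends to $1/L<1$ as $A\to\infty$. Fix a large $A$ and then $c_0\in(0,L-\mu)$ giving variance $1$. This defines $P_0\in\mathcal P(\mu,L)$. For $z>A$, the density is proportional to $e^{-\mu(z+z_0)^2/2}$ with $z_0=c_0A/\mu$. The Gaussian tail estimate gives (4).

Put $D(z)=\frac{L-\mu}2(|z|-b)_+^2$ and $p_1=N^{-1}p_0e^{\epsilon W-D}$, where $N$ normalizes. This even density has variance $1$ exactly when

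$$\Psi(\epsilon):=\mathbb E_0[(Z^2-1)e^{\epsilon W-D}]=0.$$

We have $\Psi(0)=\mathbb E_0[(Z^2-1)(e^{-D}-1)]\in[-Cse^{-s},0)$. As $(\epsilon,s)\to(0,\infty)$, dominated convergence gives $\Psi'(\epsilon)\to\operatorname{Cov}_0(Z^2,W(Z))$. This covariance is positive because both functions increase strictly in $|Z|$. Hence $\Psi$ has a root $0<\epsilon\le Cse^{-s}$, which we use.

The curvature of $-\ln p_1$ is $\mu+c_0-\epsilon$ for $|z|<A$, is $\mu$ for $A<|z|<b$, and is $L$ for $|z|>b$. So $P_1\in\mathcal P(\mu,L)$. Also $1-2e^{-s}\le N\le1+C\epsilon$.

For $y\ge b$ and $v\ge0$,

$$\epsilon W(y+v)-D(y+v)\le\epsilon Ay-D(y)+\epsilon Av-\tfrac{L-\mu}2v^2\le\epsilon Ay-D(y)+C\epsilon^2.$$

Taking $y=\max\{z,b\}$ shows that $\ln(p_1/p_0)\le-D(y)+Cse^{-s}y$ on $[z,\infty)$. Integration gives (6).

On $[-b,b]$ we have $|\ln(p_1/p_0)|\le Cs^{3/2}e^{-s}$. Both laws give mass at most $Ce^{-s}$ to the complement. Thus $\int(\sqrt{p_0}-\sqrt{p_1})^2\le Ce^{-s}$. The squared Hellinger distance is subadditive over products, which gives (5). □

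**Lemma B.2 (Comparison with a fixed input).** *Let $G_x$ be the distribution function of the reward at $x$. Let $Y_t=\max_{i\le t}y_i$, with $Y_0=-\infty$. For every $x^\circ\in\mathcal X$ and every algorithm,*

$$\Delta(T)\ge\sum_{t=1}^T\mathbb EI_t,\qquad I_t=\int_{Y_{t-1}}^\infty G_{x^\circ}(v)^{T-t}\,[G_{x_t}(v)-G_{x^\circ}(v)]\,dv.$$

*Proof.* Let $J_t(v)$ be the expected maximum of $v$ and $T-t$ fresh rewards at $x^\circ$. Then $J_t'=G_{x^\circ}^{T-t}$ and $\Delta(T)\ge J_0(Y_0)-\mathbb EJ_T(Y_T)$. With $y_t^\circ=f(x^\circ)+\rho(x^\circ)Z_t$, the right side telescopes into

$$\sum_t\mathbb E\big[J_t(Y_{t-1}\vee y_t^\circ)-J_t(Y_{t-1}\vee y_t)\big].$$

Each difference equals $\int_{Y_{t-1}}^\infty J_t'(v)(\mathbb 1\{y_t^\circ>v\}-\mathbb 1\{y_t>v\})\,dv$. Now average over $Z_t$. □

**The crossing instance.** Fix a nonconstant $f_0$ with $\|f_0\|_{\mathcal H(k)}\le B$. For $\zeta\asymp\sqrt\ell$, set $f=-f_0$ and $\rho=1+f_0/\zeta$. Then $(f,\rho)\in\mathcal C$ and

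$$f(x)+\rho(x)z=\zeta+\rho(x)(z-\zeta). \tag{7}$$

Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho$. They are $1+O(w)$, and $\rho_+-\rho_-\asymp w$. Put

$$\xi(x)=\frac{\rho(x)-\rho_-}{\rho_+-\rho_-}\in[0,1].$$

We use the same $(f,\rho)$ under both laws. So (5) also bounds the total variation between the two laws of the learner's history after $n$ steps.

### B.1 Proof of Theorem 2.1

Apply Lemma B.1 with $s=\ell+C_1$, where the constant $C_1$ makes (5) at most $1/2$ for $n=T$. By (6) and Lemma A.1,

$$q_1(y)\le q_0(y+T^{-1/2})\le q_0(y)+T^{-1/2}\qquad(\ell/2\le y\le2\ell).$$

For $z\ge q_0(s+1)$ we have $(z-b)^2\ge c/\ell$. So (6) also gives

$$q_1(y)\le q_0(y-c/\ell)\le q_0(y)-c\ell^{-3/2}\qquad(s+2\le y\le s+3).$$

The variable $M_T$ lies in $[s+2,s+3]$ with probability at least $c$. It lies outside $[\ell/2,2\ell]$ with probability at most $2/T$, and that event contributes $O(\sqrt{\ell/T})$ to each $\theta_i=\mathbb Eq_i(M_T)$. Therefore $\theta_0-\theta_1\ge c\ell^{-3/2}$.

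Use the crossing instance with $\zeta=(\theta_0+\theta_1)/2$. By (7), the two expected losses sum to

$$\tfrac12(\theta_0-\theta_1)(\rho_+-\rho_-)\big(\mathbb E_0[1-\xi(\hat x)]+\mathbb E_1[\xi(\hat x)]\big).$$

The last factor is at least $1/2$ by (5), so the sum is at least $c\ell^{-2}$. □

### B.2 Proof of Theorem 3.1

**Step 1: the instance.** Here $0<r<1$. For a constant $K$ chosen below, apply Lemma B.1 with $s=r^2\ell-K\ln\ell$. Let $n=\lfloor c_1e^s\rfloor$, with $c_1$ small enough that (5) is at most $1/2$. Then $n/T\asymp T^{-a}\ell^{-K}$.

Use the crossing instance with $\zeta=q_0(\ell-\ln(4\ell))$, so that $TS_0(\zeta)=4\ell$. Put $\lambda=TS_1(\zeta)$. By (4),

$$\tfrac{L-\mu}2(\zeta-b)^2=(\kappa-1)(\sqrt\ell-\sqrt s)^2+O(\ln\ell).$$

The implied constant does not depend on $K$ once $s\ge r^2\ell/2$. By (3), $\phi(s)\ge2\sqrt\ell\,(r\sqrt\ell-\sqrt s)\ge K\ln\ell$. Hence (6) gives

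$$\lambda^2\le\ell^Ce^{-(\ell-s)-\phi(s)}\le\ell^{C-K}e^s/T.$$

Fix $K$ so large that

$$\lambda^2=o(n/T). \tag{8}$$

Write $\rho_t=\rho(x_t)$, $\xi_t=\xi(x_t)$ and $\bar\xi=n^{-1}\sum_{t\le n}\xi_t$. For a comparison input with scale $\rho^\circ$, Lemma B.2 and (7) give

$$I_t=\int_{Y_{t-1}-\zeta}^\infty F(\zeta+v/\rho^\circ)^{T-t}\,\big[S(\zeta+v/\rho^\circ)-S(\zeta+v/\rho_t)\big]\,dv. \tag{9}$$

**Step 2: regret under $P_0$.** Take $\rho^\circ=\rho_+$. The integrand in (9) is nonnegative for $v>0$.

Negative values of $v$ occur only if $R_{t-1}<\zeta$, which has probability $F_0(\zeta)^{t-1}$. For $v<0$ the integrand is at least $-F_0(\zeta)^{T-t}F_0(\zeta+v/\rho_+)$. The expected negative contributions therefore total at most

$$TF_0(\zeta)^{T-1}\rho_+\,\mathbb E_0(\zeta-Z)_+\le T^{-2}.$$

Suppose $R_{t-1}\le\zeta$. Restrict the positive part to $z=\zeta+v/\rho_+\in[q_0(\ell),q_0(\ell+1)]$. There,

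$$\zeta+v/\rho_t-z=(z-\zeta)(\rho_+/\rho_t-1)\ge cw^2(1-\xi_t).$$

By Lemma A.3, this part is at least $c(1-\xi_t)/(\ell T)$. Since $\mathbb P_0(R_n>\zeta)\le4\ell n/T=o(1)$, summing over $t\le n$ yields

$$\Delta_0(T)\ge\frac{cn}{\ell T}\big(\mathbb E_0[1-\bar\xi]-o(1)\big). \tag{10}$$

**Step 3: regret under $P_1$.** Take $\rho^\circ=\rho_-$. Now the integrand is nonnegative for $v<0$. We have $\Lambda_1(\zeta)-\ell\to\infty$ by (8), and $\Lambda_1(\zeta)\le C\ell$ by Lemma A.1. The contribution of $v>0$ is at least

$$-(\rho_t-\rho_-)\int_\zeta^\infty S_1\ge-C\xi_tS_1(\zeta)/\ell. \tag{11}$$

Let $y\in[\ell,\Lambda_1(\zeta)-2]$, and suppose $R_{t-1}\le q_1(y)$. Then $Y_{t-1}-\zeta\le\rho_-(q_1(y)-\zeta)$. So the range in (9) includes all $v$ with $z=\zeta+v/\rho_-\in[q_1(y),q_1(y+1)]$. There,

$$\zeta+v/\rho_t-z=(\zeta-z)(1-\rho_-/\rho_t)\ge cw^2\xi_t.$$

Lemma A.3 and (11) give

$$I_t\ge\frac{\xi_t}\ell\big(ce^{-y}-CS_1(\zeta)\big)\qquad\text{on }\{R_{t-1}\le q_1(y)\}. \tag{12}$$

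We use (12) twice. First take $y=\Lambda_1(\zeta)-C_2$, with $C_2$ a large constant. This shows that $I_t\ge0$ outside an event of probability at most $Te^{-y}\le C\lambda$. Together with (11), it gives

$$\sum_t\mathbb E_1(I_t)_-\le T\cdot C\lambda\cdot S_1(\zeta)/\ell=C\lambda^2/\ell.$$

Next take $y=\ell$. Since $\lambda\to0$, we get $I_t\ge c\xi_t/(\ell T)$ on $\{R_{t-1}\le q_1(\ell)\}$. Also $\mathbb P_1(R_n>q_1(\ell))\le n/T=o(1)$. With (8), we conclude that

$$\Delta_1(T)\ge\frac{cn}{\ell T}\big(\mathbb E_1\bar\xi-o(1)\big). \tag{13}$$

**Step 4: conclusion.** By the choice of $n$, $\mathbb E_0[1-\bar\xi]+\mathbb E_1\bar\xi\ge1/2$. So one of (10) and (13) is at least $cn/(\ell T)\ge cT^{-a}\ell^{-K-1}$. □

## C PROOFS OF SECTION 4

The first lemma is the argument of Li and Scarlett (2022). We include it because our noise depends on the input.

**Lemma C.1 (Bandit subroutine).** *Let $\chi$ have norm at most $\ell^2$ in $\mathcal H((1+k)/2)$. Suppose that a query at $x$ returns $\chi(x)$ plus fresh centered noise, which is sub-Gaussian with parameter $\ell^2$ and whose law may depend on $x$. There is a deterministic procedure, depending only on $k$ and $T$, whose expected cumulative regret over $T$ queries is at most $\ell^C\sqrt{T(1+\gamma(T))}$.*

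*Proof.* By the Hölder condition, there is a grid of at most $T^C$ points with discretization error at most $1/T$. Initially all its points are active. The kernel $(1+k)/2$ has information gain at most $\gamma(T)+\ell$.

In phase $i$, choose $2^i$ active points greedily by largest posterior variance, using regularizer $1$ and only the queries of this phase. Posterior variances decrease, and their sum at the chosen points is at most a constant times the information gain (Srinivas et al., 2010, Lemmas 5.3 and 5.4). So the final posterior standard deviation $\sigma$ has maximum $\sigma_i\le C\sqrt{(\gamma(T)+\ell)/2^i}$ on the active set.

The posterior mean at $x$ is linear in the feedback. Its bias is at most $\ell^2\sigma(x)$, and its coefficient vector has Euclidean norm at most $\sigma(x)$ (Vakili et al., 2021a, Proposition 1). The design is fixed given the earlier phases. Hence, with probability at least $1-T^{-2}$, all errors on the active set are at most $\ell^3\sigma_i$ in every completed phase $i$.

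Discard the points whose estimate is more than $2\ell^3\sigma_i$ below the best estimate. On this event the best grid point survives, and each query of the next phase has regret at most $4\ell^3\sigma_i+1/T$. Summing over phases proves the claim. □

The function $H$ is convex, and its right derivative $H'$ takes values in $[\underline\rho,1+B]$. Denote its tangent at $v$ by $H_v(z)=H(v)+H'(v)(z-v)$. Integration by parts gives

$$H_v(z)-H_\theta(z)=\int(z-\zeta)\big(\mathbb 1\{v\ge\zeta\}-\mathbb 1\{\theta\ge\zeta\}\big)\,dH'(\zeta), \tag{14}$$

where $dH'$ is a positive measure of mass at most $1+B$.

**Lemma C.2 (Approximate maximizers).** *Let $\varepsilon=H(u)-f(x)-u\rho(x)$. Given $z$, put $v=u-\delta$ if $z\ge u$, and $v=u+\delta$ otherwise. Then*

$$f(x)+\rho(x)z\ge H_v(z)-\varepsilon\,(1+|z-u|/\delta).$$

*Proof.* The affine function $A(y)=f(x)+\rho(x)y-H_v(y)$ satisfies $A(v)\le0$ and $A(u)\ge-\varepsilon$. With $p=|z-u|/\delta$, we have $A(z)=(1+p)A(u)-pA(v)$. □

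Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. For odd $t>n_0$, let $E_t\in\mathcal F_{t-1}$ be the event that the following hold.

- (a) The errors $\|\hat f-f\|_\infty$, $\|\hat\rho-\rho\|_\infty$ and $|m/\hat m-1|$ are at most $\ell^{-4}$.
- (b) We have $\max_{i<t}|Z_i|\le C\sqrt\ell$.
- (c) For $s\in\{s_t-1,s_t\}$, the $\lceil(t-1)e^{-s}\rceil$-th largest of $Z_1,\dots,Z_{t-1}$ lies in $[q(s-\ell^{-3}),q(s+\ell^{-3})]$.
- (d) We have $\Lambda(R_{t-1})\ge\ln t-2\ln\ell$.

**Lemma C.3.** *We have $\mathbb P(E_t^c)\le T^{-2}$. On $E_t$,*

$$|\hat R_{t-1}-R_{t-1}|\le\ell^{-3},\qquad b_t=q(s_t)+O(\ell^{-3}),\qquad 1/h_t=q'(s_t)+O(\ell^{-3/2}). \tag{15}$$

*In particular, $h_t=h(q(s_t))+O(w)$ and $h_t^2=g(s_t)+O(1)$.*

*Proof.* The variable $Z_1-Z_2$ has variance $2$ and a bounded fourth moment, so $m\ge c$. Bernstein's inequality at the grid points and the Hölder condition then bound the errors in (a) by $T^{-c}$, with failure probability at most $T^{-3}$. Sub-Gaussianity gives (b) with the same failure probability.

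In (c), the relevant binomial counts have means of order $\ell^8$, and a failure requires a deviation of order $\ell^5$. This has probability at most $Ce^{-c\ell^2}$. Condition (d) fails with probability $(1-\ell^2/t)^{t-1}\le e^{-c\ell^2}$.

Conditions (a) and (b) give $|\hat Z_i-Z_i|\le\ell^{-3}$ for all $i<t$, and the same bound passes to order statistics. Since $s_t-1\ge\ell/3$, condition (c) and Lemma A.1 give (15). □

**Lemma C.4 (Early weights).** *There is a constant $K$ such that the following holds with $t_0=\max\{n_0,T^{1-a}\ell^K\}$. For odd $t\in(t_0,t_1]$, on $E_t$,*

$$\theta+w\le u_t\le C\sqrt\ell,\qquad\big(TS(u_t+w)\big)^2\ge\ell^2t/T.$$

*Proof.* Write $s=s_t$. The solution of (1) is

$$e_t=\int_0^{\ell-s}(h_t^2+2\mu v)^{-1/2}dv=O(\sqrt\ell).$$

By Lemmas A.1 and C.3, $g(s+v)\ge h_t^2+2\mu v-C$ on this range. Therefore

$$q(\ell)-q(s)=\int_0^{\ell-s}g(s+v)^{-1/2}dv\le e_t+Cw.$$

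Since $\theta\le q(\ell)+Cw$, the margin $w\ln\ell$ in (1) gives the first assertion.

Inserting $h_t^2\ge2\mu s-C\ln\ell$ into the integral for $e_t$ gives

$$e_t\le\sqrt{2/\mu}\,(\sqrt\ell-\sqrt s)+Cw\ln\ell.$$

Expand $\Lambda$ at $q(s)$, using $\Lambda''\le L$ and then (1):

$$
\begin{aligned}
\Lambda(u_t+w)&\le s+h_te_t+\tfrac L2e_t^2+C\ln\ell\\
&=\ell+\tfrac{L-\mu}2e_t^2+C\ln\ell\\
&\le\ell+(\kappa-1)(\sqrt\ell-\sqrt s)^2+C\ln\ell .
\end{aligned}
$$

As $\ell-s=\ln(T/t)+8\ln\ell$, this implies

$$2(\Lambda(u_t+w)-\ell)\le\ln(T/t)+\phi(s)+C\ln\ell, \tag{16}$$

with $C$ independent of $K$.

For $K>8$, the numbers $\sqrt\ell-\sqrt s$ and $\sqrt s-r\sqrt\ell$ are positive. They sum to $(1-r)\sqrt\ell$, so the larger is at least half of that. By (3),

$$-\phi(s)\ge\sqrt\ell\,\min\{\sqrt\ell-\sqrt s,\ \sqrt s-r\sqrt\ell\}\ge\tfrac12\min\{\ell-s,\ s-(1-a)\ell\}.$$

The right side is at least $\frac12\min\{\ell^{1/4},(K-8)\ln\ell\}$. For large $K$, the right side of (16) is therefore at most $\ln(T/t)-2\ln\ell$, which is the second assertion. □

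Let $\tau$ be the odd index of the pair that contains the largest of $Z_1,\dots,Z_T$. For odd $t$, define

$$\pi_t=\mathbb P(\tau=t\mid\mathcal F_{t-1}),\qquad\bar z_t=\mathbb E[R_T\mid\tau=t,\mathcal F_{t-1}].$$

The position of the maximum of $Z_t,\dots,Z_T$ is uniform and independent of its value. With $n=T-t+1$, it follows that

$$\bar z_t=\mathbb E[q(M_n)\mid M_n>y]\Big|_{y=\Lambda(R_{t-1})},\qquad\mathbb E\pi_t\le2/T,\qquad\pi_t\le2\min\{S(R_{t-1}),1/n\}. \tag{17}$$

On $E_t$ we have $\ell/3\le\Lambda(R_{t-1})\le C\ell$. Condition (d), Lemma A.2 and concavity of $q$ then give

$$\pi_t\le4\ell^2/T,\qquad R_{t-1}+cw\le\bar z_t\le q\big(\max\{\Lambda(R_{t-1}),\ln n\}+2\big)\le C\sqrt\ell. \tag{18}$$

**Lemma C.5 (Late weights).** *For odd $t>t_1$, on $E_t$,*

$$|u_t-u_t^\circ|\le C/\ell,\qquad\text{where } u_t^\circ=\max\{R_{t-1},(\theta+\bar z_t)/2\}.$$

*Proof.* By (15) and Lemma A.1,

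$$|\tilde q_t(s)-q(s)|\le C\ell^{-3/2}(1+s-s_t)^2\qquad(s\ge s_t). \tag{19}$$

Since $\ell-s_t\le2\ell^{1/4}$, Lemma A.1(iii) gives $|\hat\theta_t-\theta|\le C/\ell$. Put $y=\Lambda(R_{t-1})$, which is at least $s_t$ by (d).

Suppose $y\le\ell+\ell^{1/4}$. By (17), (19) and Lemma A.2, $\bar z_t=\tilde q_t(\psi_n(y))+O(1/\ell)$. Also $\hat R_{t-1}=\tilde q_t(y)+O(1/\ell)$. The map $\tilde q_t\circ\psi_n\circ\tilde q_t^{-1}$ is $1$-Lipschitz, so $|\hat z_t-\bar z_t|\le C/\ell$. The claim follows.

Suppose instead that $y>\ell+\ell^{1/4}$. Then $R_{t-1}-\theta\ge cw\ell^{1/4}$. In particular $\hat R_{t-1}>\hat\theta_t$, so $\tilde q_t^{-1}(\hat R_{t-1})\ge\ell$. Lemma A.2 gives $\bar z_t\le R_{t-1}+Cw$ and $\hat z_t\le\hat R_{t-1}+Cw$. Hence $u_t^\circ=R_{t-1}$ and $u_t=\hat R_{t-1}$, and (15) applies. □

### C.1 Proof of Theorem 4.1

All sums below are over odd $t$.

**Step 1: reduction to thresholds.** The best reward is at least $f(x_\tau)+\rho(x_\tau)R_T$. Moreover, $H(\theta)=\mathbb EH_\theta(R_T)$. Hence

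$$\Delta(T)\le\mathbb E\big[H_\theta(R_T)-f(x_\tau)-\rho(x_\tau)R_T\big].$$

The integrand is at most $C(\sqrt\ell+|R_T|)$ in absolute value. Since $\tau$ and $R_T$ are independent, the event $\tau\le t_0$ contributes at most $C\sqrt\ell\,t_0/T$. By Lemma C.3 and Cauchy–Schwarz, the event that $\tau>t_0$ and $E_\tau$ fails contributes at most $C\sqrt{\ell/T}$. As $t_0\ge\sqrt T$,

$$\Delta(T)\le\frac{C\sqrt\ell\,t_0}T+\sum_{t>t_0}\mathbb E\Big[\mathbb 1_{E_t}\pi_t\big(H_\theta(\bar z_t)-f(x_t)-\rho(x_t)\bar z_t\big)\Big]. \tag{20}$$

Condition on a calibration satisfying (a). The feedback of $\mathcal A_u$ has mean function $f+u'\rho$, where $u'=um/\hat m$ and $|u'-u|\le\delta$. This function has norm $O(\ell)$ in $\mathcal H((1+k)/2)$. The feedback is an $O(\ell)$-Lipschitz function of $(Z_t,Z_{t+1})$.

Each pair is assigned to a copy before its noise is drawn, so every copy receives fresh noise. Lemma C.1 therefore applies to each copy; stopping a copy before $T$ queries only reduces its cumulative regret.

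Let $u_t'$ be the value of $u'$ for the copy used at step $t$, and put $\varepsilon_t=H(u_t')-f(x_t)-u_t'\rho(x_t)\ge0$. There are at most $\ell^3+1$ copies, so

$$\sum_{t>t_0}\mathbb E[\mathbb 1_{E_t}\varepsilon_t]\le\ell^C\sqrt{T(1+\gamma(T))}. \tag{21}$$

On $E_t$, Lemmas C.4 and C.5 give $0\le u_t\le C\sqrt\ell$, so rounding moves $u_t$ by at most $\delta$. Apply Lemma C.2 with $u=u_t'$ and $z=\bar z_t$. It produces $v_t$ with $|v_t-u_t|\le3\delta$. Combining (14), (18), (20) and (21),

$$\Delta(T)\le\frac{C\sqrt\ell\,t_0}T+\ell^C\sqrt{\frac{1+\gamma(T)}T}+\int\big(\mathcal G_-(\zeta)-\mathcal G_+(\zeta)\big)\,dH'(\zeta). \tag{22}$$

Here the gains $\mathcal G_+$ and losses $\mathcal G_-$ are

$$\mathcal G_\pm(\zeta)=\sum_{t>t_0}\mathbb E\big[\mathbb 1_{E_t}\pi_t\,\Gamma_t(\zeta)_\pm\big],\qquad\Gamma_t(\zeta)=(\bar z_t-\zeta)\big(\mathbb 1\{v_t\ge\zeta\}-\mathbb 1\{\theta\ge\zeta\}\big).$$

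It remains to show that $\mathcal G_-(\zeta)\le\mathcal G_+(\zeta)+1/T$ for every $\zeta$. Fix $\zeta$, and put $\lambda=\min\{1,TS(\zeta)\}$.

**Step 2: early losses.** Let $t_0<t\le t_1$, and work on $E_t$. Lemma C.4 gives $v_t\ge\theta$, so $\Gamma_t(\zeta)=0$ unless $\theta<\zeta\le v_t$. In that case $\zeta\le u_t+w$, and Lemma C.4 with $t_1\le T/\ell^2$ gives $t\le T\lambda^2/\ell^2$. Also $|\Gamma_t(\zeta)|\le C\sqrt\ell$. Since $\mathbb E\pi_t\le2/T$, these steps contribute at most

$$C\ell^{-3/2}\lambda^2\,\mathbb 1\{\zeta>\theta\} \tag{23}$$

to $\mathcal G_-(\zeta)$.

**Step 3: late losses.** Let $t>t_1$, and work on $E_t$. By Lemma C.5, $|v_t-u_t^\circ|\le\eta$ for a fixed $\eta=C/\ell$. There are two ways to have $\Gamma_t(\zeta)<0$.

- Suppose $\max\{\theta,\bar z_t\}<\zeta\le v_t$. By (18), $R_{t-1}+\eta<\bar z_t<\zeta$. Hence $\zeta\le(\theta+\bar z_t)/2+\eta$.
- Suppose $v_t<\zeta\le\min\{\theta,\bar z_t\}$. Then $\zeta>(\theta+\bar z_t)/2-\eta$.

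In both cases $|\zeta-\theta|+|\zeta-\bar z_t|\le2\eta$. Since $\sum_t\mathbb E\pi_t\le1$, these steps contribute at most

$$2\eta\,\mathbb 1\{|\zeta-\theta|\le2\eta\} \tag{24}$$

to $\mathcal G_-(\zeta)$.

**Step 4: gains for $\zeta>\theta$.** We claim that

$$\mathcal G_+(\zeta)\ge cw\lambda^2-1/T. \tag{25}$$

Put $s=\max\{\Lambda(\zeta),\ell\}$, so that $\lambda=Te^{-s}$. The claim is trivial if $s>2\ell$.

Otherwise let $t>T/2$. The event $\Lambda(R_{t-1})\in(s+1,s+2]$ has probability at least $c\lambda$. On its intersection with $E_t$, we have $R_{t-1}\ge\zeta+cw$ and $v_t\ge R_{t-1}-\eta\ge\zeta$. Hence $\Gamma_t(\zeta)\ge cw$.

On the same event $\pi_t\ge ce^{-s}$, because $\tau=t$ whenever $Z_t$ is the only one of $Z_t,\dots,Z_T$ above $q(s+2)$. Summing over these $t$ gives $\mathcal G_+(\zeta)\ge cw\lambda(c\lambda-T^{-2})$, which proves (25).

**Step 5: gains for $\theta-2\eta\le\zeta\le\theta$.** Consider the odd $t$ with $T-t+1\le e^{-3}T$; there are at least $cT$ of them. The event $\Lambda(R_{t-1})\le\ell-3$ has probability at least $c$. On its intersection with $E_t$, (18) and Lemma A.1 give

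$$R_{t-1}<\bar z_t\le q(\ell-1)\le\theta-cw.$$

Thus $u_t^\circ\le\theta-cw/2$. It follows that $v_t<\zeta$ and $\Gamma_t(\zeta)\ge cw$. Also $\pi_t\ge c/T$, by the argument of Step 4 at level $q(\ell)$. Therefore

$$\mathcal G_+(\zeta)\ge cw. \tag{26}$$

**Step 6: conclusion.** There are three ranges of $\zeta$.

- For $\zeta<\theta-2\eta$ there are no losses.
- For $\theta-2\eta\le\zeta\le\theta$, the gain (26) exceeds the loss (24), because $\eta=o(w)$.
- For $\zeta>\theta$, the loss (23) is $o(w\lambda^2)$. So is the loss (24), because $\lambda\ge c$ whenever $\zeta\le\theta+2\eta$. Thus (25) covers both, up to $1/T$.

The integral in (22) is therefore at most $(1+B)/T$. Finally, $t_0/T\le CT^{-1/2}+T^{-a}\ell^K$, which proves the theorem. □

### C.2 Proof of Corollary 4.2

For the SE kernel, $\gamma(T)=O(\ell^{d+1})$ (Srinivas et al., 2010). For Matérn kernels with $\nu>1/2$, $\gamma(T)=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021b; see also Iwazaki, 2025). Theorem 4.1 then gives the upper bound. For known Gaussian noise, apply it with any $\mu<1<L$ such that $\kappa\le3/2$.

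For the lower bound $\tilde\Omega(T^{-\beta})$, take $P$ Gaussian and $\rho\equiv1$. Let $n=\lfloor T/8\rfloor$. We use Theorem 2 of Cai and Scarlett (2021) with confidence parameter $1/4$. It states that, for every algorithm and large $n$, there is $f$ with $\|f\|_{\mathcal H(k)}\le B$ such that

$$\sum_{t\le n}\big(\max f-f(x_t)\big)\ge cn^{1-\beta}$$

with probability at least $1/4$.

Apply Lemma B.2 with $x^\circ$ a maximizer of $f$. Every $I_t$ is nonnegative. On $\{R_{t-1}\le q(\ell)\}$, Lemma A.3 gives

$$I_t\ge\frac cT\min\{\max f-f(x_t),w\}\ge\frac{cw}T\big(\max f-f(x_t)\big).$$

Since $\mathbb P(R_n>q(\ell))\le1/8$, we obtain $\Delta(T)\ge cwT^{-\beta}$. This holds even when the Gaussian law is known.

If $a(\kappa)<\beta$, then $\kappa>3/2$, and Theorem 3.1 supplies the remaining lower bound. Lastly, $a(\kappa)\ge\beta$ is equivalent to $r\le\sqrt{1-\beta}$. Since $r=1-2/(2\kappa-1)$, this is the stated condition on $\kappa$. □
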